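\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Dtr}{D_{\mathrm{tr}}}
\newcommand{\Dte}{D_{\mathrm{te}}}
\newcommand{\wcv}{\stackrel{\text{law}}{\longrightarrow}}
\DeclareMathOperator{\mmd}{MMD}
\DeclareMathOperator{\var}{Var}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumpt}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{algo}{Algorithm}

\title{Distribution free model selection tests\\ for singular and misspecified models}
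\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests of whether two models are equally close to the data usually assume that each model has a unique best parameter that can be estimated at the parametric rate. For mixtures and neural networks, this is false or cannot be checked. We show that it is not needed. For analytic losses, the population error of a fitted comparison is asymptotically a multiple of its training error, and the multiple can be read off the variance of the loss difference. This gives a statistic that is asymptotically standard normal under every fixed null distribution. The models may be nested, overlapping, misspecified or unidentified, with degenerate Hessians or a continuum of best fits. No regularization sequence is used, and alternatives are detected at the optimal rate $n^{-1/2}$ in almost every direction. The results cover likelihood tests in singular models, and maximum mean discrepancy (MMD) tests for ReLU generators of any width and depth under any data distribution. The normal limit is pointwise, and no statistic with this power can be uniformly standard normal.
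\end{abstract}

\section{Introduction}

A statistical model is a set $\Mc$ of candidate laws for i.i.d.\ data $X_1,\dots,X_n$ whose true law is $P$. Specification testing asks whether $P$ belongs to $\Mc$. Model comparison asks which of two models is closer to $P$, when possibly neither contains it. Closeness is measured by a loss. If $\Mc_j$ has parameter set $\Theta_j$ and loss $\ell_j(x;\theta_j)$, $j\in\{1,2\}$, the quantity of interest and the null hypothesis are
\begin{equation}\label{H0}
\Delta(P):=\min_{\theta_1\in\Theta_1}\E\,\ell_1(X;\theta_1)-\min_{\theta_2\in\Theta_2}\E\,\ell_2(X;\theta_2),
\qquad \Hc_0:\ \Delta(P)=0 .
\end{equation}
The minimizers are called pseudo-true values.

Vuong (1989) treated the logarithmic loss, and Rivers and Vuong (2002) general criteria. The natural statistic is asymptotically normal when the two best fits differ, but not when they coincide. Shi (2015), Schennach and Wilhelm (2017) and Liao and Shi (2020) gave tests that cover both cases; see Hahn et al.\ (2026) for panel data. These results require each model to have a unique best fit around which the criterion is regular.

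Models with hidden variables are not regular. Even under correct specification, the limit of the likelihood ratio statistic depends on the local geometry of the model at the unknown $P$ (Chernoff, 1954; Liu and Shao, 2003; Drton, 2009; Ekvall et al., 2026). Under misspecification the rate of convergence changes too (Watanabe, 2010). Universal inference (Wasserman et al., 2020) tests a correctly specified null without regularity conditions, but is conservative (Strieder and Drton, 2022). Incomplete $U$-statistics give Gaussian limits for polynomial constraints at singular points, at the cost of additional noise (Sturma et al., 2024).

For generative models, which are given by a simulator $F(U;\alpha)\sim P_\alpha$, a common discrepancy is the MMD (Gretton et al., 2012). Let $k$ be a bounded kernel and let $\mu_Q:=\int k(\cdot,y)\,\mathrm dQ(y)$ be the embedding of a law $Q$ in its reproducing kernel Hilbert space. Then $\mmd(Q,P):=\|\mu_Q-\mu_P\|$, and the loss
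\begin{equation}\label{kscore}
\ell(x;Q):=\|\mu_Q\|^2-2\mu_Q(x)
\end{equation}
has expectation $\mmd^2(Q,P)-\|\mu_P\|^2$. With $\mmd(\Mc,P):=\min_{Q\in\Mc}\mmd(Q,P)$, the hypothesis~\eqref{H0} becomes $\mmd(\Mc_1,P)=\mmd(\Mc_2,P)$. Key et al.\ (2021) calibrated MMD specification tests by the bootstrap. Br\"uck, Fermanian and Min (2023) obtained standard normal limits for both specification and comparison, by adding a non-degenerate estimator with a weight $\epsilon_n$ such that $\sqrt n\,\epsilon_n\to\infty$. Their work is our starting point, and it has two restrictions. The added noise dominates the signal of alternatives at distance $n^{-1/2}$ from a correctly specified model. The estimators must also converge at rate $n^{-1/2}$ to fixed interior parameters. Deep ReLU networks motivate their theory, but their worked example is a monotone one-layer network on the line, for which they single out uniqueness of the pseudo-true value as the main difficulty.

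We remove both restrictions. Fit the two models on the first $m$ observations. Let $\Dtr$ and $\Dte$ be the average loss differences of the two fits on these observations and on the remaining ones, and let $\hat\sigma^2$ be the variance of the latter differences. Our statistic is
\begin{equation}\label{intro_stat}
\Tc_n=\sqrt{n-m}\;\frac{\Dte+\hat w\,\Dtr}{\hat\sigma},\qquad
\hat w=\max\Big\{0,\frac{\log(1/\hat\sigma^2)}{\log m}\Big\}.
\end{equation}
First, we prove that $\Tc_n\wcv\Nc(0,1)$ under $\Hc_0$ when the losses are analytic with a square-integrable envelope and the parameter sets are compact and subanalytic. Nothing is assumed about identifiability, pseudo-true values, Hessians, boundaries or the relative position of the models. Second, we show that the test detects departures of any order larger than $n^{-1/2}$ in almost every direction, however small the resulting value of $\Delta$. Third, we show that ReLU generators with uniform input satisfy the assumptions for the Gaussian kernel and every $P$. To our knowledge, no distribution free test with this power was known in such generality, for the MMD or for the likelihood.

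Special values of the weight have a history. With $\hat w=0$, \eqref{intro_stat} is the hold-out test for two \emph{fitted} laws (see, e.g., Chakravarti et al., 2019). With $\hat w=1$ and $n=2m$, one fits on half of the sample and evaluates on all of it, as in the half-sample device for goodness of fit (Durbin, 1976). In regular nested problems, this is closely related to the adjusted forecast comparison of Clark and West (2007) and to the cross $U$-statistics of Kim and Ramdas (2024). The weight one reflects a symmetry between training and generalization errors, which Watanabe (2009, Chapter 6) proved for correctly specified singular models. Unknown rates were estimated on a logarithmic scale by Bertail et al.\ (1999), for subsampling. What is new is a relation that holds in all cases, with a possibly random weight that a single fit of each model reveals.

Section~\ref{sec2} motivates the statistic. Section~\ref{sec3} gives the general theorems and Section~\ref{sec4} applies them to the MMD. Section~\ref{sec5} discusses uniformity and Section~\ref{sec6} concludes. The main proofs are in the appendices.

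\section{A weighted train--test statistic for model selection}\label{sec2}

Write $\theta=(\theta_1,\theta_2)\in\Theta:=\Theta_1\times\Theta_2$ and
$$f(x;\theta):=\ell_1(x;\theta_1)-\ell_2(x;\theta_2),\qquad r(\theta):=\E f(X;\theta),\qquad \sigma^2(\theta):=\var f(X;\theta).$$

\subsection{Two illustrative examples}\label{examples}

\emph{Identifiability does not make the pseudo-true value unique.} The one-unit generator $F(u;a,c)=a\max(u,0)+c$, with $U$ uniform on $[0,1]$, produces uniform laws on intervals. Allow all intervals of length at least one inside $[-2L,2L]$. Take $k(x,y)=e^{-(x-y)^2}$ and $P=(\delta_{-L}+\delta_L)/2$, so that the risk of $Q$ is $\int\mu_Q\,\mathrm dQ-\mu_Q(L)-\mu_Q(-L)$. For the interval $[L-1,L+1]$, the function $\mu_Q$ has a strict maximum at $L$, and the risk is below a negative constant that does not depend on $L$. For an interval centered at zero, the risk is at least $-2\max(\sqrt\pi/L,e^{-L^2/4})$. For large $L$, the best fits therefore come in mirror pairs.

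\emph{No fixed weight works.} Take the linear kernel in the plane and observations $(X,0)$ with $X\sim\Nc(0,1)$. Let the laws in $\Mc_1$ have means $(\alpha,(1-\alpha^2+\alpha^{2j})^{1/2})$, $|\alpha|\le1/2$, for an integer $j\geq1$, and let $\Mc_2$ consist of one law with mean $(0,1)$. Then $f(x;\alpha)=\alpha^{2j}-2\alpha x$ and $\Delta=0$. With probability tending to one, the training fit solves $j\hat\alpha^{2j-1}=\bar X_m$, and thus
$$r(\hat\alpha)=-\frac{\Dtr}{2j-1},\qquad \sigma^2(\hat\alpha)=4\,|\bar X_m/j|^{2/(2j-1)} .$$
If $n=2m$ and $\hat w$ is replaced by a constant $w$ in~\eqref{intro_stat}, the limit is $\xi+\{1-w(2j-1)\}|\xi'|/(2j)$, where $\xi$ and $\xi'$ are independent standard normal variables. Only $w=1/(2j-1)$ is correct. This number is also the exponent in the order $m^{-1/(2j-1)}$ of $\sigma^2(\hat\alpha)$. Our main result says that these two numbers always agree.

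\subsection{Definition of the statistic}

Let $m/n\to\lambda\in(0,1)$, and let $\hat\theta=(\hat\theta_1,\hat\theta_2)$ be a measurable function of $X_1,\dots,X_m$. We call it a \emph{global fit} (resp.\ \emph{local fit}) if each $\hat\theta_j$ is a global (resp.\ local) minimizer of $\sum_{i\le m}\ell_j(X_i;\cdot)$ on $\Theta_j$. Ties may be broken in any way. Set
$$\Dtr:=\frac1m\sum_{i\le m}f(X_i;\hat\theta),\quad
\Dte:=\frac1{n-m}\sum_{i>m}f(X_i;\hat\theta),\quad
\hat\sigma^2:=\frac1{n-m}\sum_{i>m}\{f(X_i;\hat\theta)-\Dte\}^2 .$$
For a hypothesized value $v$ of $\Delta$, and $\hat w$ as in~\eqref{intro_stat}, define
\begin{equation}\label{stat}
\Tc_n(v):=\sqrt{n-m}\;\frac{(\Dte-v)+\hat w\,(\Dtr-v)}{\hat\sigma},\qquad \Tc_n:=\Tc_n(0).
\end{equation}
The two fitted laws may coincide, for instance in nested models. If $\hat\sigma=0$, we set $\Tc_n(v)=\pm\infty$ according to the sign of $\Dte-v$, and $\Tc_n(v)=\xi$ if $\Dte=v$, where $\xi\sim\Nc(0,1)$ is independent of the data. One may instead decide not to reject in the last case, which only lowers the level.

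\section{Asymptotic behavior of the test for analytic losses}\label{sec3}

\subsection{Conditions on the models}

\begin{assumpt}\label{A1}
Each $\Theta_j\subset\R^{p_j}$ is non-empty, compact and subanalytic.
\end{assumpt}
\begin{assumpt}\label{A2}
There are open sets $O_j\subset\mathbb C^{p_j}$ containing $\Theta_j$ such that $\ell_j(x;\theta_j)$ is measurable in $x$, holomorphic in $\theta_j\in O_j$ and real for real $\theta_j$, and $\E\sup_{O_j}|\ell_j(X;\cdot)|^2<\infty$.
\end{assumpt}

Every compact semialgebraic set is subanalytic. Assumption~\ref{A2} is of the type used in singular learning theory (Watanabe, 2009). It holds for the negative log-likelihood of any model whose density is positive and analytic in $(x,\theta_j)$ near $S\times\Theta_j$, where $S$ is a compact or finite set carrying the data. This includes latent class models and finite mixtures for bounded data. It holds for Gaussian factor and structural equation models with positive definite covariance matrices when $P$ has four moments. It also holds for least squares regression with $\tanh$ networks, bounded inputs and responses with four moments. In none of these cases need $P$ belong to a model.

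\subsection{The relation between training and population errors}

Write $\sigma_m:=\sigma(\hat\theta)$ and, when $\sigma_m>0$, $w_m:=\max\{0,\log(1/\sigma_m^2)/\log m\}$.

\begin{thm}\label{thm:law}
Under Assumptions~\ref{A1} and~\ref{A2}, there is a finite set $\Vc\subset\R$, depending only on $P$ and the models, with the following properties. Let $\hat\theta$ be any sequence of local fits, and let $\Delta_m$ be an element of $\Vc$ closest to $r(\hat\theta)$.
\begin{enumerate}
\item $\Pb\big(\sigma_m=0,\ r(\hat\theta)\ne\Delta_m\big)\to0$.
\item On the event $\{\sigma_m>0\}$, the weight $w_m$, the ratio $\sqrt m\,|\Dtr-\Delta_m|/\sigma_m$ and the inverse of this ratio are $O_\Pb(1)$, and
\begin{equation}\label{law}
r(\hat\theta)-\Delta_m=-w_m\,(\Dtr-\Delta_m)+o_\Pb\big(\sigma_m/\sqrt m\big).
\end{equation}
\item For global fits, $\Pb\big(\Delta_m=\Delta(P)\big)\to1$.
\end{enumerate}
\end{thm}

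The proof is in Appendix~\ref{pf:law}. The hold-out average estimates $r(\hat\theta)$ with a standard error of order $\sigma_m/\sqrt m$. Equation~\eqref{law} identifies the gap between $r(\hat\theta)$ and the target up to a smaller error, whatever the order of $\sigma_m$.

\begin{rem}
Analyticity cannot be replaced by infinite differentiability. Let $X\sim\Nc(0,1)$ and $f(x;\alpha)=\alpha^2(2+\sin\log\alpha)-2\alpha x$ with $\alpha=e^{-1/s}$. This is a $C^\infty$ function of $s\in[0,1]$, and its second derivative in $\alpha$ lies between $4-\sqrt{10}$ and $4+\sqrt{10}$. On $\{\bar X_m>0\}$, the fit $\hat\alpha$ has the exact order of $\bar X_m$, so $w_m\to1$. But $r(\hat\alpha)+\Dtr=-\hat\alpha^2\cos\log\hat\alpha$ is not $o_\Pb(1/m)$.
\end{rem}

\subsection{Null distribution and local power}

\begin{thm}\label{thm:null}
Let Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{enumerate}
\item For global fits, $\Tc_n\big(\Delta(P)\big)\wcv\Nc(0,1)$. In particular, $\Tc_n\wcv\Nc(0,1)$ under $\Hc_0$.
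\item For global fits, $\Tc_n\to+\infty$ in probability if $\Delta(P)>0$, and $\Tc_n\to-\infty$ if $\Delta(P)<0$.
\item For local fits, $\Tc_n(\Delta_m)\wcv\Nc(0,1)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{pf:null}. For nested models and the logarithmic loss, the theorem gives a distribution free test of $P\in\Mc_1$ against $P\in\Mc_2\setminus\Mc_1$, valid at singular and boundary points alike. Tests for the number of factors, latent classes or hidden units are special cases. Part 3 describes what is being tested when the optimizer stops at local minima: the risk difference of the population stationary points that the two fits approach.

Next, fix $P$ with $\Delta(P)=0$. Let $L^2_0(P)$ be the space of centered square-integrable functions. We say that $(P_n)$ \emph{approaches $P$ in the direction $h\in L_0^2(P)$ at speed $s_n\downarrow0$} if
$$\mathrm dP_n=(1+s_nh_n)\,\mathrm dP,\qquad |s_nh_n|\le1,\qquad h_n\to h\ \text{ in }L^2_0(P).$$
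By truncation, such sequences exist for every $h$ and every speed. A property holds for \emph{almost every direction} if there are $g_1,\dots,g_D\in L^2_0(P)$ such that, for each $h\in L^2_0(P)$, it holds for $h+\sum_ke_kg_k$ for Lebesgue almost every $e\in\R^D$.

\begin{thm}\label{thm:power}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $\Delta(P)=0$, and use global fits. For almost every direction $h$, the following is true. If $(P_n)$ approaches $P$ in the direction $h$ at a speed with $\sqrt n\,s_n\to\infty$, and $\Delta(P_n)>0$ for all $n$, then $\Tc_n\to+\infty$ in $P_n$-probability. If instead $\Delta(P_n)<0$ for all $n$, then $\Tc_n\to-\infty$.
\end{thm}

The proof is in Appendix~\ref{pf:power}. No lower bound on $|\Delta(P_n)|$ is required. The condition on $s_n$ cannot be weakened: if $\sqrt n\,s_n$ is bounded, then $P_n^{\otimes n}$ is contiguous to $P^{\otimes n}$ and no test of level less than one is consistent.

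\begin{algo}[Test of $\Hc_0$ at level $\gamma$]\leavevmode
\begin{enumerate}
\item Fit both models on $X_1,\dots,X_m$, for instance with $m=\lfloor n/2\rfloor$.
\item Compute $\Dtr$, $\Dte$, $\hat\sigma$, $\hat w$ and $\Tc_n$.
\item Prefer $\Mc_2$ if $\Tc_n>\Phi^{-1}(1-\gamma/2)$, and $\Mc_1$ if $\Tc_n<-\Phi^{-1}(1-\gamma/2)$. Otherwise retain $\Hc_0$.
\end{enumerate}
\end{algo}

\section{Asymptotic behavior of MMD-based tests for ReLU generators}\label{sec4}

In this section, $k(x,y)=\exp(-b\|x-y\|^2)$ on $\R^d$ for some $b>0$, and the loss is~\eqref{kscore}. A \emph{ReLU model} is a family $\{\mathrm{Law}(F(U;\alpha)):\alpha\in A\}$, where $U$ is uniform on a cube $[0,1]^{d_0}$, $F(\cdot;\alpha)$ is a feedforward ReLU network of any fixed width and depth with weights and biases $\alpha$, and $A$ is non-empty, compact and semialgebraic. The set $A$ may encode weight sharing or sparsity. Fits are minimizers over $A$. We assume that the loss is evaluated exactly, since its Monte Carlo approximation consumes no data.

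\subsection{Model comparison}

The generator is not differentiable in $\alpha$. However, $\Tc_n$ depends only on the fitted laws, and these admit another parametrization that satisfies Assumptions~\ref{A1} and~\ref{A2}.

\begin{thm}\label{thm:relu}
Let $\Mc_1$ and $\Mc_2$ be any two ReLU models.
\begin{enumerate}
\item For every probability measure $P$ on $\R^d$, the conclusions of Theorems~\ref{thm:law}, \ref{thm:null} and~\ref{thm:power} hold. In particular, for global fits, $\Tc_n\wcv\Nc(0,1)$ whenever $\mmd(\Mc_1,P)=\mmd(\Mc_2,P)$.
\item For global fits and every sequence $(P_n)$ such that $\sqrt n\,\{\mmd(\Mc_1,P_n)-\mmd(\Mc_2,P_n)\}\to\pm\infty$, we have $\Tc_n\to\pm\infty$ in $P_n$-probability.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:relu}.

\subsection{Model specification}

Specification testing reduces to comparison. Suppose that the data lie in a known compact box $S\subset\R^d$. For a ReLU model $\Mc$, set
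$$\Mc^+:=\{(1-s)Q+s\delta_x:\ Q\in\Mc,\ s\in[0,1],\ x\in S\}.$$

\begin{cor}\label{cor:spec}
Compute $\Tc_n$ from global fits of $\Mc_1=\Mc$ and $\Mc_2=\Mc^+$. If $P\in\Mc$, then $\Tc_n\wcv\Nc(0,1)$. If $P\notin\Mc$, then $\Tc_n\to+\infty$ in probability. For every $P\in\Mc$ and almost every direction, $\Tc_n\to+\infty$ also along laws $P_n\notin\Mc$ that approach $P$ in this direction with $\sqrt n\,s_n\to\infty$.
\end{cor}

The network may have many more units than are needed to generate $P$. The proof is also in Appendix~\ref{app:relu}.

\section{Limits to uniformity}\label{sec5}

Br\"uck et al.\ (2023) leave open both local power and uniformity over $P$. In the present generality, a uniform normal limit and power at the rate $n^{-1/2}$ exclude each other. The argument is the classical one for similar tests (Lehmann, 1952). Related obstructions appear in Bei and Navjeevan (2026).

\begin{prop}
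Let $P_\mu$ be the law on $\{-1,1\}$ with mean $\mu$. Take $k(x,y)=xy$, $\Mc_1=\{P_\mu:\mu\le0\}$ and $\Mc_2=\{P_\mu:|\mu|\le1\}$. If the rejection probability of a sequence of tests tends to $\gamma$ uniformly over $\Hc_0$, then it also tends to $\gamma$ under $P_{a_n/\sqrt n}$ for some $a_n\to+\infty$.
\end{prop}
\begin{proof}
Here $\Hc_0$ means $\mu\le0$. The rejection probability of a test $\varphi_n$ under $P_{a/\sqrt n}$ is the polynomial $\beta_n(a)=\E_{P_0}[\varphi_n\prod_i(1+aX_i/\sqrt n)]$. By the Cauchy--Schwarz inequality, $|\beta_n(a)|\le e^{|a|^2/2}$ for all complex $a$. Since $\beta_n\to\gamma$ on the negative axis, Vitali's theorem gives $\beta_n\to\gamma$ locally uniformly on $\mathbb C$. Let $a_n$ grow slowly enough.
\end{proof}

This does not rule out conservative tests that are uniformly valid, and we do not claim that ours is one. Along drifting null sequences it can over-reject. For example, let $n=2m$ and compare two fixed laws whose loss difference equals $\pm1$ with probability $n^{-a}/2$ each and is zero otherwise, where $0<a<1$. Then $\hat w\to a$ and $\Tc_n\wcv\Nc(0,1+a^2)$. Dividing $\Tc_n$ by $(1+\hat w^2)^{1/2}$ repairs this example and keeps the asymptotic level at most $\gamma$ at every fixed $P$.

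\section{Conclusion and Outlook}\label{sec6}

Distribution free model selection does not require identifiability, unique pseudo-true values or a known rate of convergence. For analytic losses, the training error and the variance of the loss difference determine the bias of a hold-out comparison.

The generality has costs. The weight converges only at the rate $1/\log m$, although the proof shows that any weight equal to $\hat w+o_\Pb(1)$ may be used instead. When $\sigma_m$ stays away from zero, the test asymptotically uses only the hold-out sample. We have not studied finite-sample performance. Faster estimators of the weight, bounds on the size along drifting sequences, and models of growing dimension remain open.

\appendix
\section{Proofs}

``Definable'' means definable in the o-minimal structure $\R_{\rm an}$, i.e., globally subanalytic. We use the following published facts. For (F1)--(F3), see van den Dries (1998) and van den Dries and Miller (1996).
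\begin{itemize}
\item[(F1)] Compact subanalytic sets are definable, and so are the restrictions to them of functions that are analytic on a neighborhood. Sets described by first-order formulas in definable sets are definable.
\item[(F2)] Definable sets admit finite decompositions into analytic cells. Definable families of non-empty sets admit definable selections. A definable map on an open set is $C^1$ on a dense open subset. A definable subset of $\R^D$ with empty interior has dimension less than $D$, and a definable set of dimension less than $D$ is Lebesgue null. If $N\neq\emptyset$ is definable, then $\dim(\overline N\setminus N)<\dim N$.
\item[(F3)] A definable set has a finite partition into definable $C^1$ submanifolds, called strata, that satisfy Whitney's condition (a). That is, if points of one stratum converge to a point $\theta$ of the set, and their tangent spaces converge, then the limit contains the tangent space at $\theta$ of the stratum of $\theta$.
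\item[(F4)] (Puiseux's theorem with parameters; Paw\l ucki, 1984.) Let $B\subset\R^D$ be an open ball, and let $g$ be bounded, analytic and definable on $(0,\delta)\times B$. There is an integer $q\geq1$ such that, for every $e_0\in B$ outside a Lebesgue null set, $(s,e)\mapsto g(s^q,e)$, $s>0$, extends analytically to a neighborhood of $(0,e_0)$.
\end{itemize}

\subsection{Critical points}

Stratify $\Theta_1$ and $\Theta_2$ as in (F3), and give $\Theta\subset\R^p$, $p=p_1+p_2$, the product strata. These again satisfy condition (a). Call $\theta\in\Theta$ \emph{critical} for a smooth function $\phi$ if $\nabla\phi(\theta)$ is orthogonal to the stratum of $\theta$. A local fit is critical for $m^{-1}\sum_{i\le m}f(X_i;\cdot)$. By Assumption~\ref{A2}, $r$ is analytic. Let $\Vc$ be the set of its critical values. It contains $\Delta(P)$.

\begin{lem}\label{lem:crit}
A function that is analytic near $\Theta$ has finitely many critical values. If $\theta^{(i)}$ is critical for $\phi_i$, $\nabla\phi_i\to\nabla r$ uniformly on $\Theta$ and $\theta^{(i)}\to\theta$, then $\theta$ is critical for $r$.
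\end{lem}
\begin{proof}
The critical set is definable. It is thus a finite union of connected $C^1$ cells, each contained in a stratum. The function has zero derivative along each cell, so it is constant there. For the second claim, pass to a subsequence that lies in one stratum and whose tangent spaces converge. Then $\nabla r(\theta)$ is orthogonal to the limit space, and condition (a) applies.
\end{proof}

\subsection{Reduction to finitely many noise coordinates}

We may assume that $O:=O_1\times O_2$ is bounded. The square-integrable holomorphic functions on $O$ that are real at real points form a separable real Hilbert space. By Cauchy's estimates, values and gradients on $\Theta$ are bounded by a constant times the norm. By Assumption~\ref{A2},
$$Y:=f(X;\cdot)-r$$
is a centered random element of this space with $\E\|Y\|^2<\infty$. It is measurable because point evaluations generate the Borel $\sigma$-field. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of its covariance operator, $\psi_1,\psi_2,\dots$ corresponding orthonormal eigenvectors, and $H$ their closed span. Then $Y\in H$ almost surely, and $\sigma^2(\theta)=\sum_k\lambda_k\psi_k(\theta)^2$. If $H=\{0\}$, then $f(X;\cdot)=r$ almost surely and the theorems are immediate, so we exclude this case.

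The space $H$ is usually infinite dimensional, and (F1)--(F4) do not apply to it. The next lemma resolves this.

\begin{lem}\label{lem:interp}
There are an integer $D\geq1$ and a constant $C_0$ with the following property, where $\psi:=(\psi_1,\dots,\psi_D)$. For every $z\in H$ and $\theta\in\Theta$, there is $e\in\R^D$ with $|e|\le C_0\|z\|$ such that $z$ and $e\cdot\psi$ have the same value and gradient at $\theta$. Consequently, for some $C_1$ and all $z\in H$, $\theta\in\Theta$,
\begin{equation}\label{selfnorm}
|z(\theta)|\le C_1\|z\|\,\sigma(\theta),\qquad \sigma(\theta)\le C_1|\psi(\theta)| .
\end{equation}
\end{lem}
\begin{proof}
Write $Jz:=(z,\nabla z)$ and fix $\theta^0\in\Theta$. The ring of germs of real analytic functions at $\theta^0$ is Noetherian. Hence the module generated by the germs of $Jz$, $z\in H$, is generated by finitely many of them, say $Jz_1,\dots,Jz_L$. For an integer $M\geq1$, let $H_M$ be the set of $z\in H$ such that
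$$Jz(\theta)\in\Big\{\sum_lc_lJz_l(\theta):\ \sum_l|c_l|\le M\Big\}\quad\text{for all }\theta\in\Theta\text{ with }|\theta-\theta^0|<1/M .$$
These sets are closed, convex and symmetric, and they cover $H$. By Baire's theorem, one of them contains a ball around zero. Now cover $\Theta$ by finitely many of the resulting neighborhoods and collect the generators. We obtain a finite list $(z_l)$ and a constant $C$ such that, for all $z$ and $\theta$, we can write $Jz(\theta)=\sum_lc_lJz_l(\theta)$ with $\sum_l|c_l|\le C\|z\|$.

Choose $D$ such that the projections $z_l'$ of the $z_l$ on the span of $\psi_1,\dots,\psi_D$ satisfy $\|z_l-z'_l\|\le1/(2C)$. Then
$$Jz(\theta)=J\Big(\sum_lc_lz'_l\Big)(\theta)+J\tilde z(\theta),\qquad \tilde z:=\sum_lc_l(z_l-z_l'),\qquad\|\tilde z\|\le\|z\|/2 .$$
Repeat with $\tilde z$ in place of $z$ and sum the geometric series. This proves the first claim, and gives $|z(\theta)|\le C_0\|z\|\,|\psi(\theta)|$. The first inequality in~\eqref{selfnorm} follows because $\sigma^2\ge\lambda_D|\psi|^2$. The second follows by taking $z=Y$, squaring and integrating.
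\end{proof}

\subsection{Expansion of the critical values}

\begin{defn}\label{def}
Let $t\in(0,1)$, $z\in H$, $K\geq1$ and $\varepsilon>0$. The pair $(t,z)$ has property $\mathcal P(K,\varepsilon)$ if, for every critical point $\theta$ of $r+tz$, there is $v\in\Vc$ such that either
\begin{itemize}
\item[(a)] $\sigma(\theta)=0$ and $r(\theta)=v$, or
\item[(b)] $\sigma(\theta)\ge t^K$, $|z(\theta)|\ge\sigma(\theta)/K$ and, with $w:=\max\{0,\log\sigma(\theta)/\log t\}$,
$$\big|r(\theta)-v+w\{r(\theta)+tz(\theta)-v\}\big|\le\varepsilon\,t\,\sigma(\theta).$$
\end{itemize}
Let $U(K,\varepsilon,\delta)$ be the interior of the set of $z$ such that $(t,z)$ has this property for all $t<\delta$. Set
$\Gc:=\bigcup_K\bigcap_\varepsilon\bigcup_\delta U(K,\varepsilon,\delta)$, where $K$, $1/\varepsilon$ and $1/\delta$ range over the positive integers.
\end{defn}

The set $\Gc$ is Borel. In case (a), $z(\theta)=0$ by~\eqref{selfnorm}. In case (b), we have $w\le K$, and $(1+w)\{r(\theta)+tz(\theta)-v\}$ differs from $tz(\theta)$ by at most $\varepsilon t\sigma(\theta)$. If $\varepsilon\le1/(2K)$, it follows that
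\begin{equation}\label{twosided}
\frac{t\,\sigma(\theta)}{2K(1+K)}\le|r(\theta)+tz(\theta)-v|\le(C_1\|z\|+1)\,t\,\sigma(\theta).
\end{equation}

\begin{lem}\label{lem:generic}
For every $z\in H$, we have $z+e\cdot\psi\in\Gc$ for Lebesgue almost every $e\in\R^D$.
\end{lem}

Step 1 below is a standard Sard-type argument for generic perturbations; compare Drusvyatskiy et al.\ (2016).

\begin{proof}
Fix $z$ and a bounded open box $E\subset\R^D$. On $(0,1)\times E\times\Theta$, consider the bounded definable function
$$\phi(t,e,\theta):=r(\theta)+t\{z(\theta)+e\cdot\psi(\theta)\}.$$

\emph{Step 1: branches of critical values.} The set of $(t,e,y)$ such that $y$ is a critical value of $\phi(t,e,\cdot)$ is definable. Its fibers over $(t,e)$ are finite by Lemma~\ref{lem:crit}. By (F2), $(0,1)\times E$ splits into finitely many cells, over each of which this set is a finite union of graphs of bounded analytic definable functions. We call these functions branches.

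Call a point $(t,e)$ of an open cell regular if, for every branch $g$ and every critical point $\theta$ of $\phi(t,e,\cdot)$ with $\phi(t,e,\theta)=g(t,e)$,
\begin{equation}\label{envelope}
\partial_tg(t,e)=z(\theta)+e\cdot\psi(\theta),\qquad\nabla_eg(t,e)=t\,\psi(\theta).
\end{equation}
The points that are not regular form a definable set. Suppose that it has an interior point. By (F2), there are then an open set, one branch $g$, and a $C^1$ selection $\theta(t,e)$ of critical points in one stratum, such that $\phi(t,e,\theta(t,e))=g(t,e)$ and~\eqref{envelope} fails throughout. But $\nabla_\theta\phi$ is orthogonal to the stratum, so the chain rule gives~\eqref{envelope}. This is a contradiction.

Let $N$ be the union of the non-open cells and the non-regular points. Then $\dim N\le D$. Since $N\subset\{t>0\}$, (F2) shows that $\{e:(0,e)\in\overline N\}$ has dimension less than $D$. Almost every $e_0\in E$ thus lies in a ball $B$ such that $(0,\delta)\times B$ misses $N$ for some $\delta>0$. Being connected, this product lies in one open cell.

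\emph{Step 2: Puiseux expansions.} Apply (F4) to each branch $g$ over $(0,\delta)\times B$. Near $(0,e_0)$, for almost every $e_0\in B$, we get a convergent expansion $g(t,e)=\sum_{i\ge0}a_i(e)t^{i/q}$ with analytic coefficients. Every value of $g$ is attained at a critical point, so~\eqref{envelope} gives $\nabla_eg=O(t)$ and $\partial_tg=O(1)$. Hence $a_0$ is a constant $v$. Letting $t\to0$ and using Lemma~\ref{lem:crit} and compactness, we see that $v\in\Vc$.

Either $g\equiv v$ near $(0,e_0)$, or there is a first $i\geq1$ such that $a_i$ does not vanish identically. In the second case $\kappa:=i/q\ge1$, because $\partial_tg$ is bounded, and the zeros of $a_i$ form a null set. Countably many balls and neighborhoods suffice in all of these steps. So, for almost every $e_0$, each of the finitely many branches either is constant near $(0,e_0)$ or satisfies, for some $c\ne0$ and as $(t,e)\to(0,e_0)$,
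\begin{equation}\label{puiseux}
g-v=t^\kappa\{c+o(1)\},\qquad t\,\partial_tg=t^\kappa\{\kappa c+o(1)\},\qquad\nabla_eg=O(t^\kappa).
\end{equation}

\emph{Step 3: return to $H$.} Fix such an $e_0$ and put $z_0:=z+e_0\cdot\psi$. Let $z'\in H$ be close to $z_0$, let $t$ be small, and let $\theta$ be critical for $r+tz'$. Apply Lemma~\ref{lem:interp} to $z'-z_0$ at $\theta$. It gives $e$ with $|e-e_0|\le C_0\|z'-z_0\|$ such that $z+e\cdot\psi$ and $z'$ have the same value and gradient at $\theta$. So $\theta$ is critical for $\phi(t,e,\cdot)$. By~\eqref{envelope}, some branch $g$ satisfies
$$r(\theta)+tz'(\theta)=g(t,e),\qquad z'(\theta)=\partial_tg(t,e),\qquad t\,\psi(\theta)=\nabla_eg(t,e).$$

If $g$ is constant, then $\psi(\theta)=0$, and case (a) holds by~\eqref{selfnorm}. Otherwise we use~\eqref{puiseux}, whose error terms are uniform in $\theta$ as $(t,z')\to(0,z_0)$. It shows that $|z'(\theta)|$ has the exact order $t^{\kappa-1}$ and that $|\psi(\theta)|=O(t^{\kappa-1})$. The two inequalities in~\eqref{selfnorm} now show that $\sigma(\theta)$ has the exact order $t^{\kappa-1}$ as well. This gives the first two conditions of (b), with a $K$ that depends only on $z_0$, and it gives $w\to\kappa-1$. Finally,
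$$r(\theta)-v=g-v-t\,\partial_tg=-(\kappa-1)c\,t^\kappa+o(t^\kappa).$$
Therefore $r(\theta)-v+w(g-v)=o(t^\kappa)=o(t\sigma(\theta))$, which is the last condition of (b) for every $\varepsilon$. Hence $z_0\in\Gc$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}\label{pf:law}

Let $Y_i:=f(X_i;\cdot)-r$, $t:=m^{-1/2}$ and $Z_m:=t\sum_{i\le m}Y_i$. A local fit is critical for $r+tZ_m$, and $\Dtr=r(\hat\theta)+tZ_m(\hat\theta)$. By the central limit theorem in $H$, $Z_m$ converges in law to $Z=\sum_k\sqrt{\lambda_k}\,\xi_k\psi_k$, with independent standard normal $\xi_k$. The first $D$ coordinates of $Z$ have a density and are independent of the others. Lemma~\ref{lem:generic} and Fubini's theorem thus give $\Pb(Z\in\Gc)=1$.

Fix $\eta>0$. The sets $U(K,\varepsilon,\delta)$ increase with $K$, so there is a $K$ with $\Pb\big(Z\in\bigcap_\varepsilon\bigcup_\delta U(K,\varepsilon,\delta)\big)>1-\eta$. They also increase as $\delta$ decreases. For each $\varepsilon$, there is then a $\delta$ with $\Pb(Z\in U(K,\varepsilon,\delta))>1-\eta$. This set is open, so the portmanteau theorem yields
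$$\liminf_{m\to\infty}\ \Pb\big((m^{-1/2},Z_m)\text{ has property }\mathcal P(K,\varepsilon)\big)\ge1-\eta\qquad\text{for every }\varepsilon,$$
where the probability may be read as an inner probability.

On this event, take $\theta=\hat\theta$ in Definition~\ref{def}. By~\eqref{twosided} and $\|Z_m\|=O_\Pb(1)$, we have $|r(\hat\theta)-v|=O_\Pb(t)$. Since $\Vc$ is finite, $v=\Delta_m$ outside an event of vanishing probability. Part 1 is now case (a), and part 2 follows from case (b) and~\eqref{twosided}. For global fits, $\Dtr=\min_{\theta_1}\max_{\theta_2}(r+tZ_m)$ tends in probability to $\min_{\theta_1}\max_{\theta_2}r=\Delta(P)\in\Vc$. This proves part 3. \qed

\subsection{Proof of Theorem~\ref{thm:null}}\label{pf:null}

For any $\theta$ with $\sigma(\theta)>0$, the variables $Y_i(\theta)/\sigma(\theta)$, $i>m$, are i.i.d.\ with mean zero and variance one. By~\eqref{selfnorm}, they are dominated by the square-integrable variables $C_1\|Y_i\|$, which do not depend on $\theta$. Lindeberg's theorem, and the weak law of large numbers for their squares, therefore hold uniformly in such $\theta$.

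Condition on the training sample. On $\{\sigma_m>0\}$, we obtain that $\hat\sigma/\sigma_m\to1$, that $\hat w-w_m=o_\Pb(1)$, and that the conditional law of $\sqrt{n-m}\,\{\Dte-r(\hat\theta)\}/\sigma_m$ tends to $\Nc(0,1)$. Moreover,
\begin{align*}
(\Dte-\Delta_m)+\hat w(\Dtr-\Delta_m)={}&\{\Dte-r(\hat\theta)\}+\{r(\hat\theta)-\Delta_m+w_m(\Dtr-\Delta_m)\}\\
&+(\hat w-w_m)(\Dtr-\Delta_m).
\end{align*}
The last two terms are $o_\Pb(\sigma_m/\sqrt n)$ by Theorem~\ref{thm:law}.

On $\{\sigma_m=0\}$, we have $\hat\sigma=0$ and $\Dte=r(\hat\theta)$ almost surely. By Theorem~\ref{thm:law}, $\Tc_n(\Delta_m)=\xi$ there, outside an event of vanishing probability. Both events are determined by the training sample, so part 3 follows. Part 1 follows from it and Theorem~\ref{thm:law}.3. For part 2, note that $\Dtr$ and $\Dte$ tend to $\Delta(P)$, while $\hat w\geq0$ and $\hat\sigma=O_\Pb(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:power}}\label{pf:power}

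The objects $r$, $\sigma$, $Y_i$, $H$ and $\Gc$ still refer to $P$. The map $\zeta(h):=\E_P[h(X)Y]$ is bounded and linear from $L^2_0(P)$ to $H$. It sends $g_k:=\langle Y,\psi_k\rangle/\lambda_k$ to $\psi_k$. By Lemma~\ref{lem:generic}, $\zeta(h)\in\Gc$ for almost every direction $h$. Fix such an $h$. There are $K$ and a ball $B$ around $\zeta(h)$ such that $(s_n,z)$ has property $\mathcal P(K,1/(2K))$ for all $z\in B$ and all large $n$.

Under $P_n$, the mean of $Y$ is $s_n\zeta(h_n)$, and $\E\|Y\|^2$ is at most twice its value under $P$. The training and hold-out averages of $f(X_i;\cdot)$ can thus be written as $r+s_nz_n$ and $r+s_nz_n'$, where $z_n$ and $z'_n$ equal $\zeta(h_n)+O_\Pb(1/(\sqrt n\,s_n))$. Both tend to $\zeta(h)$ in probability.

Every $z\in H$ is the sum of a function of $\theta_1$ and a function of $\theta_2$ on $\Theta$, because this holds for $Y$ and defines a closed subspace. Hence
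$$\Gamma_n(z):=\min_{\theta_1}\max_{\theta_2}\,(r+s_nz)$$
is attained at a critical point. It is continuous in $z$, and it is $O(s_n)$ uniformly on $B$ since $\Delta(P)=0$. As $\Vc$ is finite, the associated value $v$ in Definition~\ref{def} is zero for large $n$. By~\eqref{twosided}, for each $z\in B$, either $\Gamma_n(z)=0$ or $|\Gamma_n(z)|\ge c\,s_n^{1+K}$, where $c:=1/(2K(1+K))$. By continuity, $\Gamma_n$ has a constant sign on $B$.

Suppose that $\Gamma_n(\zeta(h_n))=\Delta(P_n)>0$. With probability tending to one, $\Dtr=\Gamma_n(z_n)$ is then positive. So $\hat\theta$ is in case (b), and $\Dtr\ge c\,s_n\sigma(\hat\theta)>0$. By~\eqref{selfnorm},
$$|\Dte-\Dtr|\le C_1s_n\|z_n'-z_n\|\,\sigma(\hat\theta),\qquad
\hat\sigma^2\le\frac{C_1^2\sigma^2(\hat\theta)}{n-m}\sum_{i>m}\|Y_i\|^2 .$$
Thus $\Dte\geq c\,s_n\sigma(\hat\theta)/2$ with probability tending to one, and $\hat\sigma=O_\Pb(\sigma(\hat\theta))$. Since $\hat w\Dtr\ge0$, we conclude that $\Tc_n\ge\sqrt{n-m}\,\Dte/\hat\sigma\to+\infty$. The negative case is symmetric. \qed

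\section{ReLU generators as analytic models}\label{app:relu}

Let $(\Lambda_0,\dots,\Lambda_{d_0})$ be uniform on the standard simplex. For a probability vector $a\in\R^M$ and points $y=(y_{il})$ in $\R^d$, $1\le i\le M$, $0\le l\le d_0$, define
$$Q_{a,y}:=\sum_{i=1}^Ma_i\,\mathrm{Law}\Big(\sum_l\Lambda_ly_{il}\Big).$$

\begin{lem}\label{lem:relu}
For every ReLU model, there are an integer $M$ and a compact semialgebraic set $\Theta_A$ of triples $(\alpha,a,y)$ that projects onto $A$ and on which $P_\alpha=Q_{a,y}$. The loss $\ell(x;Q_{a,y})$ satisfies Assumption~\ref{A2} on $\Theta_A$ for every $P$.
\end{lem}
\begin{proof}
For fixed $\alpha$, the activation patterns partition the cube into convex polyhedral sets on which $F(\cdot;\alpha)$ is affine. The number of these sets and of their defining inequalities is bounded in terms of the architecture. After triangulation, we obtain $M$ possibly degenerate simplices in the cube, where $M$ does not depend on $\alpha$. They have disjoint interiors and total volume one, and $F(\cdot;\alpha)$ is affine on each. If $a_i$ are their volumes and $y_{il}$ the images of their vertices, then $P_\alpha=Q_{a,y}$.

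Consider all triples $(\alpha,a,y)$, $\alpha\in A$, that arise from $M$ simplices with these properties. This set is bounded, and it is semialgebraic by the Tarski--Seidenberg theorem. Let $\Theta_A$ be its closure. The identity $P_\alpha=Q_{a,y}$ extends to $\Theta_A$ because both sides are weakly continuous.

For real $x$ and complex $u$, the function $\exp\{-b\sum_j(x_j-u_j)^2\}$ is entire in $u$, with modulus at most $\exp(b\|\mathrm{Im}\,u\|^2)$. Hence $\mu_{Q_{a,y}}(x)$ extends to an entire function of $(a,y)$ that is bounded on bounded sets, uniformly in $x$. The term $\|\mu_{Q_{a,y}}\|^2$ is a quadratic form in $a$ whose coefficients are integrals over a compact set of entire functions of $y$. So it is entire too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
On $\Theta_A$, the loss depends only on $\alpha$. Every point above a local (resp.\ global) minimizer on $A$ is therefore a local (resp.\ global) minimizer on $\Theta_A$, and it gives the same statistic. Part 1 follows from Lemma~\ref{lem:relu}.

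For part 2, let $\mu_{\rm tr}$ and $\mu_{\rm te}$ be the embeddings of the two empirical measures, $\hat\mu_j$ those of the fits, and $d_j:=\mmd(\Mc_j,P_n)$. Since $k(x,x)=1$, we have $\rho_n:=\|\mu_{\rm tr}-\mu_{P_n}\|+\|\mu_{\rm te}-\mu_{P_n}\|=O_\Pb(n^{-1/2})$. By the triangle inequality, both $\|\hat\mu_j-\mu_{\rm tr}\|$ and $\hat d_j:=\|\hat\mu_j-\mu_{\rm te}\|$ are within $2\rho_n$ of $d_j$. Moreover, $\Dte=\hat d_1^2-\hat d_2^2$ and $\hat\sigma\le2\|\hat\mu_1-\hat\mu_2\|\le2(\hat d_1+\hat d_2)$. When $d_1-d_2>4\rho_n$, we thus have $\Dtr>0$ and
$$\Tc_n\ge\tfrac12\sqrt{n-m}\,(d_1-d_2-4\rho_n).$$
The right-hand side tends to $+\infty$ in probability. The other sign is symmetric.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spec}]
Parametrize $\Mc^+$ by $\Theta_A\times[0,1]\times S$. Assumptions~\ref{A1} and~\ref{A2} hold as in Lemma~\ref{lem:relu}, and $\Delta\ge0$ because $\Mc\subset\Mc^+$. By Theorems~\ref{thm:null} and~\ref{thm:power}, it suffices to show that a law $P$ on $S$ satisfies $\Delta(P)=0$ exactly when $P\in\Mc$. If $P\in\Mc$, both distances vanish. Conversely, if $\Delta(P)=0$, a best fit $Q$ in $\Mc$ is also a best fit in $\Mc^+$. Differentiating in $s$ at zero gives $\langle\mu_Q-\mu_P,\,k(\cdot,x)-\mu_Q\rangle\ge0$ for all $x\in S$. Integration with respect to $P$ yields $-\mmd^2(Q,P)\ge0$. The Gaussian kernel is characteristic, so $P=Q$.
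\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}\small
\item X. Bei and M. Navjeevan (2026). Inference under first-order degeneracy. arXiv:2602.07377.
\item P. Bertail, D. N. Politis and J. P. Romano (1999). On subsampling estimators with unknown rate of convergence. \emph{J. Amer. Statist. Assoc.} 94.
\item F. Br\"uck, J.-D. Fermanian and A. Min (2023). Distribution free tests for model selection based on maximum mean discrepancy with estimated parameters. arXiv:2305.07549.
\item P. Chakravarti, S. Balakrishnan and L. Wasserman (2019). Gaussian mixture clustering using relative tests of fit. arXiv:1910.02566.
\item H. Chernoff (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25.
\item T. E. Clark and K. D. West (2007). Approximately normal tests for equal predictive accuracy in nested models. \emph{J. Econometrics} 138.
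\item L. van den Dries (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item L. van den Dries and C. Miller (1996). Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84.
\item M. Drton (2009). Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37.
\item D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis (2016). Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.} 26.
\item J. Durbin (1976). Kolmogorov--Smirnov tests when parameters are estimated. In \emph{Empirical Distributions and Processes}, Lecture Notes in Mathematics 566. Springer.
\item K. O. Ekvall, O. H\"ossjer, M. Bottai and J. M. P. Albin (2026). Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471.
\item A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf and A. Smola (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13.
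\item J. Hahn, Z. Liao, K. Menzel and Q. Vuong (2026). Model selection in panel data models: a generalization of the Vuong test. arXiv:2601.22354.
\item O. Key, A. Gretton, F.-X. Briol and T. Fernandez (2021). Composite goodness-of-fit tests with kernels. arXiv:2111.10275.
\item I. Kim and A. Ramdas (2024). Dimension-agnostic inference using cross $U$-statistics. \emph{Bernoulli} 30.
\item E. L. Lehmann (1952). Testing multiparameter hypotheses. \emph{Ann. Math. Statist.} 23.
\item Z. Liao and X. Shi (2020). A nondegenerate Vuong test and post selection confidence intervals for semi/nonparametric models. \emph{Quant. Econ.} 11.
\item X. Liu and Y. Shao (2003). Asymptotics for likelihood ratio tests under loss of identifiability. \emph{Ann. Statist.} 31.
\item W. Paw\l ucki (1984). Le th\'eor\`eme de Puiseux pour une application sous-analytique. \emph{Bull. Polish Acad. Sci. Math.} 32.
\item D. Rivers and Q. Vuong (2002). Model selection tests for nonlinear dynamic models. \emph{Econom. J.} 5.
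\item S. M. Schennach and D. Wilhelm (2017). A simple parametric model selection test. \emph{J. Amer. Statist. Assoc.} 112.
\item X. Shi (2015). A nondegenerate Vuong test. \emph{Quant. Econ.} 6.
\item D. Strieder and M. Drton (2022). On the choice of the splitting ratio for the split likelihood ratio test. \emph{Electron. J. Stat.} 16.
\item N. Sturma, M. Drton and D. Leung (2024). Testing many constraints in possibly irregular models using incomplete $U$-statistics. \emph{J. R. Stat. Soc. Ser. B} 86.
\item Q. H. Vuong (1989). Likelihood ratio tests for model selection and non-nested hypotheses. \emph{Econometrica} 57.
\item L. Wasserman, A. Ramdas and S. Balakrishnan (2020). Universal inference. \emph{Proc. Natl. Acad. Sci. USA} 117.
\item S. Watanabe (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\item S. Watanabe (2010). Asymptotic learning curve and renormalizable condition in statistical learning theory. \emph{J. Phys. Conf. Ser.} 233.
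\end{list}

\end{document}
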